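# A TIGHT LOWER BOUND FOR NON-OBLIVIOUS DIRECT SEARCH WITH FULL POLLING IN DR-SUBMODULAR MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

State-aware direct search (SDS) maximizes a smooth DR-submodular function over a polytope by polling a non-oblivious auxiliary objective. Its $O(\epsilon^{-2})$ iteration bound measures the time to stationarity. The goal, however, is an approximation guarantee, which gradient ascent on the same objective reaches in $O(\epsilon^{-1})$ iterations. We show that this gap is real. For all parameters independent of $\epsilon$ and every choice of generators, SDS with full polling and exact values can need $\Omega(\epsilon^{-2})$ iterations to reach $(1-e^{-1})\mathrm{OPT}-\epsilon$ in the monotone case, or $e^{-1}\mathrm{OPT}-\epsilon$ in the down-closed case. The polytope is a cube of fixed dimension with one budget constraint. With orthogonal generators in any large enough dimension $r$, SDS can need $\Omega(r^2\epsilon^{-2})$ iterations and $\Omega(r^4\epsilon^{-3})$ exact values. For randomized polling, we prove a lower bound whose exponent tends to 2 as the poll reliability tends to 1. The slowdown comes from the auxiliary objective: for fixed geometry and regularity constants, polling a different objective attains all three guarantees of SDS with $O(\epsilon^{-1})$ iterations of $O(r)$ exact values each.

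## 1 INTRODUCTION

A stationary point of a continuous DR-submodular function $f$ can be a poor solution. Non-oblivious optimization addresses this by ascending an auxiliary objective $F$ whose stationary points have better guarantees (Filmus & Ward, 2014; Zhang et al., 2022; 2024; Lu et al., 2026). When only values of $f$ are available, direct search is a natural way to perform the ascent.

Anonymous (2026) recently developed this approach as *state-aware direct search* (SDS). It reaches an approximately stationary point of $F$ in $O(\epsilon^{-2})$ expected iterations, using $O(\epsilon^{-3})$ exact or $O(\epsilon^{-4})$ stochastic values. One might expect the approximation guarantee to arrive much earlier. Projected gradient ascent on $F$ needs only $O(\epsilon^{-1})$ iterations for it. Moreover, direct search matches the accuracy dependence of the gradient method on smooth nonconvex, convex and strongly convex minimization problems (Vicente, 2013; Konečný & Richtárik, 2014; Dodangeh & Vicente, 2016). So we ask: *does direct search need $\epsilon^{-2}$ iterations to find a good solution, or only to find a stationary one?*

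Known lower bounds do not decide this. The exponent 2 is sharp for the stationarity of steepest descent (Cartis et al., 2010). For unconstrained problems it is also optimal among first-order methods, in high dimension (Carmon et al., 2020) and in sufficiently large fixed dimension (Ou et al., 2026; Zhou et al., 2026). These bounds apply to gradient methods too, so they do not extend to the approximation goal. We construct instances on which the output of SDS stays below its guarantee for $\Omega(\epsilon^{-2})$ iterations. We know of no earlier lower bound of this kind. Table 1 gives the comparison.

**Table 1:** Cost of reaching $\alpha\mathrm{OPT}-\epsilon$. Only the dependence on $\epsilon$ is shown.

| Method | Reference | Regimes | Iter. | Exact values | Stoch. values |
|---|---|---|---|---|---|
| Gradient ascent on $F$ | Standard (App. D.1) | M, G, D | $O(\epsilon^{-1})$ | – | – |
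| SDS on $F$ | Anonymous (2026) | M, G, D | $O(\epsilon^{-2})$ | $O(\epsilon^{-3})$ | $O(\epsilon^{-4})$ |
| SDS on $F$, full polling | Theorems 3.1, 4.3 | M, D | $\Omega(\epsilon^{-2})$ | $\Omega(\epsilon^{-3})$ | $\Omega(\epsilon^{-4})$ |
| Polling a lifted objective | Theorem 5.1 | M, G, D | $O(\epsilon^{-1})$ | $O(\epsilon^{-1})$ | – |

M is monotone, G is nonmonotone over a general polytope, and D is nonmonotone over a down-closed polytope. The lower bounds on values assume orthogonal generators and the sample sizes prescribed for SDS. The stochastic one needs dimension $\Omega(\log(1/\epsilon))$.

**Contribution.**

- We prove that SDS with full polling and exact values has worst-case approximation time $\Theta(\epsilon^{-2})$ in regimes M and D. No choice of constant parameters, generators or polling order improves the exponent. This separates direct search from gradient ascent on the same objective.
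- We prove lower bounds on value-oracle calls with explicit dependence on the dimension, and extend the construction to randomized polling.
- We show that the obstruction disappears when the integration variable of $F$ becomes a search variable and the objective is suitably weighted.

**Organization.** Section 2 recalls the setting and SDS. Section 3 states the iteration lower bound. Section 4 gives the constructions and the value-oracle bounds. Section 5 presents the faster objective, and Section 6 concludes. The appendices contain all proofs.

## 2 PRELIMINARY

**Problem setting.** Let $\mathcal P\subseteq[0,1]^n$ be a polytope of diameter $D$ whose equality constraints leave $r$ degrees of freedom. The function $f$ is nonnegative and DR-submodular on $[0,1]^n$, meaning that $x\le y$ implies $\nabla f(x)\ge\nabla f(y)$. It is $L$-Lipschitz and $L_1$-smooth on a neighborhood of the cube. In regime M it is also nondecreasing, with $f(0)=0$. Let $x^*$ maximize $f$ over $\mathcal P$, and put $\mathrm{OPT}=f(x^*)$. Let $\underline x$ minimize $\|\cdot\|_\infty$ over $\mathcal P$, and put $h=\|\underline x\|_\infty$.

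**Non-oblivious objectives.** In regimes M, G and D, respectively, the factor $\alpha$ and the output map $o$ are

$$\alpha=1-e^{-1},\ \ \tfrac{1-h}{4},\ \ e^{-1},\qquad\qquad o(x)=x,\ \ \tfrac{x+\underline x}{2},\ \ \mathbf 1-e^{-x}.$$

In regimes M and D, when $f(0)=0$, the auxiliary objective is

$$F(x)=A\int_0^1\frac{e^{z-1}}{z}\,f(o(zx))\,dz,\tag{1}$$

with $A=1$ in M and $A=(1-e^{-1})^{-1}$ in D. We do not need the formula for G. In all three regimes, every $x\in\mathcal P$ satisfies (Anonymous, 2026, Theorem A.3)

$$\alpha\mathrm{OPT}-f(o(x))\le\max\{0,\langle\nabla F(x),x^*-x\rangle\}.\tag{2}$$

**State-aware direct search.** The *parameters* are $\theta\in(0,1)$, $\beta,\gamma>1$, $\varepsilon_f>0$, $0<\delta_0\le\delta_{\max}$, and the reliabilities $p_d,p_f$. They do not depend on $\epsilon$.

At an iterate $x_k$ with radius $\delta_k$, an inequality is *active* if its hyperplane is within distance $\delta_k$, measured in the affine space of the equalities. The cone $T_k$ consists of the directions that preserve the equalities and do not decrease any active slack. Each unit vector $v\in T_k$ gives a feasible trial point $x_k+\delta_kv$.

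The state is *nondegenerate* if the active normals are independent, after opposite pairs are treated as equalities. Then $T_k$ has at most $2r$ unit generators, of two types:

- vectors $\pm z_i$, where the $z_i$ form a basis of the lineality space of $T_k$;
- one *releasing* generator for each remaining active constraint, which moves away from that constraint and is parallel to the others.

One generator set is fixed for each active set. We call it *orthogonal* if the $z_i$ are orthonormal and the releasing generators are orthogonal to them, as with the Moore–Penrose right inverse.

*Full polling* ($p_d=1$) uses all generators. *Randomized polling* ($p_d<1$) uses $\lfloor\log_2\frac1{1-p_d}\rfloor+1$ independent uniform unit vectors of the lineality space, together with a random subset of the releasing generators orthogonal to that space. In a degenerate state, SDS polls at most one unit direction of $T_k$, obtained from a gradient estimate.

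A polled direction passes if its estimated increase in $F$ is at least $\gamma\varepsilon_f\delta_k^2$. If some direction passes, SDS moves along one such direction and sets $\delta_{k+1}=\min\{\beta\delta_k,\delta_{\max}\}$. Otherwise it stays and sets $\delta_{k+1}=\theta\delta_k$.

**Value oracle models.** An iteration is *accurate* if each increment estimate has error at most $\varepsilon_f\delta_k^2$. Put $\rho=(\gamma-1)\varepsilon_f$ and $\rho'=(\gamma+1)\varepsilon_f$. In an accurate iteration,

$$\text{a passing direction gains at least }\rho\delta_k^2,\qquad\text{a failing direction gains less than }\rho'\delta_k^2.\tag{3}$$

With exact values, SDS uses $\Omega(1/\delta_k)$ quadrature nodes per direction, and every iteration is accurate. With stochastic values, it uses Monte Carlo averages, and each iteration is accurate with conditional probability at least $p_f$.

**Approximation time.** We study

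$$T^{\rm app}_\epsilon=\min\{k: f(o(x_k))\ge\alpha\mathrm{OPT}-\epsilon\}.$$

This is at most the stationarity time bounded by Anonymous (2026).

## 3 NON-OBLIVIOUS DIRECT SEARCH AND ITERATION COMPLEXITY

### 3.1 Why Can Polling Be Slow?

Until the guarantee is met, (2) provides a slope of at least $\epsilon$ toward $x^*$. Gradient ascent responds to this slope in every step. Direct search ignores a slope that is much smaller than $\rho\delta_k$, and the radius $\delta_k$ is set by the steepest available direction. A steeper but useless direction can therefore hide the useful one.

The objective (1) leaves room for such directions. For a profile $\varphi$ along a ray, with $\varphi(0)=0$,

$$\int_0^1e^{z-1}\big(\varphi(z)+\varphi'(z)\big)\,dz=\varphi(1).\tag{4}$$

In our instances, this identity makes the slope toward $x^*$ depend only on the endpoint of the profile. The value of $F$ depends on its interior as well. We can thus prescribe $F$ on a whole face while keeping the output value constant. We place on that face a ridge of slope $\Theta(\epsilon)$ and length $\Omega(1/\epsilon)$, which SDS follows with steps of length $\Theta(\epsilon)$.

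### 3.2 The Iteration Lower Bound

Write points as $p=(a,x,y)\in\mathbb R\times\mathbb R^d\times\mathbb R^m$, and set $s=\sum_ix_i$ and $Y=\frac1m\sum_jy_j$. Define

$$\mathcal P_{d,m}=\{p\in[0,1]^{1+d+m}: s+Y\le1\},\qquad \mathcal E=\{p\in\mathcal P_{d,m}:a=1,\ s=1,\ y=0\}.$$

This polytope is down-closed. SDS starts at the center $p_0=(1,\mathbf 1/d,0)$ of the face $\mathcal E$.

**Theorem 3.1 (Iteration lower bound).** *Fix the parameters, and consider regime M or D. There are $d,m,L,L_1$, depending only on the parameters, with the following property. For every choice of generators there is $c>0$ such that, for every $\epsilon\in(0,c]$, some objective on $\mathcal P_{d,m}$ with $\mathrm{OPT}=1$ forces SDS with full polling and exact values, started at $p_0$, to have*

$$T^{\rm app}_\epsilon\ge c\,\epsilon^{-2}.$$

*This holds whichever passing direction is accepted in each iteration.*

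The bound matches Theorem 3.5 of Anonymous (2026). It covers fixed polling orders, random orders and best-improvement selection. The proof is in Appendix C.

## 4 CONSTRUCTIONS AND VALUE-ORACLE COMPLEXITY

**Prescribing the auxiliary objective.** A *chart* is a pair of linear maps $\pi:\mathbb R^d\to\mathbb R^6$ and $\iota:\mathbb R^6\to\{x:s=0\}$ with $\pi\mathbf 1=0$ and $\pi\iota=I$. Write $p(u)=p_0+(0,\iota u,0)$.

**Lemma 4.1 (Embedding).** *There are an absolute constant $C_0$ and a constant $M_0>0$, depending only on $d$ and $\|\pi\|$, with the following property. Let $0<\epsilon\le1/100$, and let $g:\mathbb R^6\to\mathbb R$ be such that $|g(0)|$, $\|\nabla g(0)\|$ and $\mathrm{Lip}(\nabla g)$ are at most $M_0$. In each of regimes M and D, there is an objective on $\mathcal P_{d,m}$ with $\mathrm{OPT}=1$, and with $L,L_1$ depending only on $d$, such that:*

*(a) On $\mathcal E$, $f(o(p))=\alpha-2\epsilon$ and $F(p(u))=\bar F+g(u)$ for a constant $\bar F$.*

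*(b) Let $p'=(a,x,y)\in\mathcal P_{d,m}$ be within distance $\delta$ of $p(u)\in\mathcal E$. Put $u'=\pi x/s$, or $u'=0$ if $s=0$. Then*

$$F(p')-F(p(u))\le g(u')-g(u)+C_0\epsilon Y+C_0\delta^2/\sqrt m.\tag{5}$$

The objective perturbs the product form $Y+(1-Y)\varphi(s)$, which is familiar from hard instances for the factor $1-e^{-1}$ (see, e.g., Li et al., 2020). The proof is in Appendix A.

**A long ridge.** The next construction fits a long ascending path into a small ball. It draws on Whitney's (1935) function that is nonconstant on a connected critical set, and on snowflake embeddings (Assouad, 1983). The identity in part (b) is what will keep every run of SDS near the path.

**Lemma 4.2 (Ridge).** *There is an absolute constant $C_1\ge1$ with the following property. Let $\mu>0$, $0<3600\tau\le\sigma\le1$ and $0<G\le\mu\tau/4$. There are a function $g:\mathbb R^6\to\mathbb R$ with $\mathrm{Lip}(\nabla g)\le C_1\mu$, a set $\mathcal T\subseteq B(0,2\sigma)$, a length $\ell\ge\sigma^2/(2\cdot10^5\tau)$, and a map $t:\mathcal T\to[0,\ell]$ such that, with $N(u)=\|\nabla g(u)\|$:*

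*(a) $0\in\mathcal T$, $t(0)=0$ and $N(0)\le2G$.*

*(b) On $\mathcal T$, $g=Gt-N^2/(2\mu)$. Moreover, $N\ge G/2$ wherever $t<\ell$.*

*(c) If $u\in\mathcal T$, $N(u)\le\mu\tau/2$ and $\|u'-u\|\le\tau/10$, then $u'\in\mathcal T$ and $|t(u')-t(u)|\le16\|u'-u\|$.*

The proof is in Appendix B.

**Value-oracle complexity.** The optimum of our instance is spread over $m$ coordinates, so each releasing generator sees a useful slope of only $O(\epsilon/m)$. This gives the dependence on the dimension.

**Theorem 4.3 (Dimension, oracle calls and randomization).** *Fix the parameters, and consider regime M or D on $\mathcal P_{7,m}$, so that $r=m+8$. There are absolute constants $L,L_1$, and constants $c,C>0$ depending only on the parameters and, in (c), on $\nu$, with the following property. For $r\ge C$ and $0<\epsilon\le c$, each statement below holds for SDS started at $p_0$ on some objective with $\mathrm{OPT}=1$.*

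*(a) With full polling, orthogonal generators and exact values, $T^{\rm app}_\epsilon\ge cr^2\epsilon^{-2}$. At least $cr^4\epsilon^{-3}$ oracle calls are made before this time.*

*(b) With full polling, orthogonal generators and the Monte Carlo estimators, suppose also that $r\ge C\log(1/\epsilon)$. Then $\mathbb E[T^{\rm app}_\epsilon]\ge cr^2\epsilon^{-2}$, and the expected number of calls is at least $cr^6\epsilon^{-4}$. This holds even with a noise-free oracle.*

*(c) With randomized polling and exact values, let $\nu>0$ satisfy $p_d\beta^{-\nu/2}+(1-p_d)\theta^{-\nu}\le1$. Then, with probability at least $1/2$,*

$$T^{\rm app}_\epsilon\ge c\,(r/\epsilon)^{2\nu/(\nu+6)}.$$

Every $\nu$ is allowed once $p_d$ is close enough to 1. Hence no exponent below 2 is valid for all parameter choices of randomized SDS. Part (a) also shows that the geometric constants hidden in the published bound $O(r\epsilon^{-3})$ must grow at least as $r^3$ when $\epsilon$ is the approximation error.

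## 5 A FASTER OBJECTIVE FOR THE SAME SEARCH

We now show that polling itself is compatible with the rate $\epsilon^{-1}$. Consider the pyramid

$$\mathcal K=\{(w,z):0\le z\le1,\ w\in z\mathcal P\}.$$

Its description is obtained by multiplying the right-hand sides of $\mathcal P$ by $z$ and adding $0\le z\le1$. For a target value $V$, define

$$\Psi_V(w,z)=e^{z-1}\big[a(z)f(\Phi(w,z))-b(z)V\big],$$

where $\Phi$, $a$ and $b$ are as follows.

| Regime | $\Phi(w,z)$ | $a(z)$ | $b(z)$ |
|---|---|---|---|
| M | $w$ | $e^{z-1}$ | $(e^z-1)/(e-1)$ |
| G | $(\underline x+w)/(1+z)$ | $(1+z)^2/4$ | $z$ |
| D | $\mathbf 1-e^{-w}$ | $e^{z-1}$ | $z$ |

The bracket is a Lyapunov function of the type that Du (2022) uses for continuous greedy methods, with time made a search variable. The extra factor $e^{z-1}$ makes the available slope grow with $\Psi_V$. This rules out a long, nearly flat ridge. One value of $\Psi_V$ costs one value of $f$.

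**The search.** Fix $x_0\in\mathcal P$. The procedure $\mathrm{Test}(V,\eta)$ runs SDS with full polling on $\Psi_V$ over $\mathcal K$, starting at $(0,0)$. It accepts exact gains of at least $\rho\delta_k^2$. In a degenerate state, it estimates the gradient by forward differences of radius at most $\delta_k/\sqrt{r+1}$, and polls the normalized projection onto $T_k$ if that projection is nonzero. It stops as soon as the feasible candidate $o(w_k+(1-z_k)x_0)$ has value at least $V-\eta$.

Let $\kappa\in(0,1]$ be a common lower bound on the cosine measures of the generator sets of $\mathcal K$. That is, for every vector $q$, some generator $v$ satisfies $\langle q,v\rangle\ge\kappa\|P_{T_k}q\|$ whenever the projection $P_{T_k}q$ is nonzero. Put $R=\max_{x\in\mathcal P}\|(x,1)\|$.

Let $L_\Psi\ge\mathrm{OPT}$ bound $|\Psi_V|$, $\|\nabla\Psi_V\|$ and $\mathrm{Lip}(\nabla\Psi_V)$ for all $V\in[0,\mathrm{OPT}]$, on a small convex neighborhood of $\mathcal K$ in which the finite differences are taken. It can be chosen to depend only on $L,L_1,R$ and $\mathrm{OPT}$. Set $\Lambda=R(\rho+2L_\Psi)/\kappa$.

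**Theorem 5.1 (Polling in $O(\epsilon^{-1})$ iterations).** *There is a constant $C$, depending only on the parameters, such that the following holds in all three regimes with exact values. Given $B\ge C\Lambda^2$, a bisection over calls to $\mathrm{Test}$ returns a feasible point of value at least $\alpha\mathrm{OPT}-\epsilon$. It uses at most $16B/\epsilon$ iterations, each with $O(r)$ oracle calls.*

If $\Lambda$ is unknown, one can double $B$ and keep the best point. This reaches the guarantee within $O(\Lambda^2/\epsilon)$ iterations. No Hoffman constant enters the bound.

Frank–Wolfe methods already have the rate $\epsilon^{-1}$ when gradients are available (Bian et al., 2017; Du, 2022), and hence also with accurate finite differences. Theorem 5.1 attains it while estimating gradients only in degenerate states. The proof is in Appendix D.2.

## 6 CONCLUSION

With full polling and exact values, SDS needs $\Theta(\epsilon^{-2})$ iterations in the worst case to meet its monotone and down-closed guarantees. A different auxiliary objective reduces this to $O(\epsilon^{-1})$. Our lower bounds concern SDS with parameters independent of $\epsilon$ and a specified starting point. They are not oracle lower bounds for all algorithms. We leave open the exact exponent for a fixed $p_d<1$, and the approximation time of SDS in regime G.

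## A PROOF OF THE EMBEDDING LEMMA

### A.1 The Objective

Set $\lambda=0$ in regime M and $\lambda=1$ in regime D. Let

$$\varphi(s)=\tanh(bs)\quad(\lambda=0),\qquad\varphi(s)=b(1-e^{-2s})\quad(\lambda=1),$$

with $b$ chosen so that $\varphi(1)=\alpha-2\epsilon$. Then $\varphi(0)=0$. For $s>0$ we have $0<\varphi<1$, $\varphi'>0$ and $\varphi''+\lambda\varphi'<0$. On $[1/4,3/4]$, these inequalities have margins that are uniform in $\epsilon$.

Fix a smooth function $\chi\ge0$ supported in $[1/4,3/4]$, with $A\int_0^1e^{z-1}\chi(z)\,dz/z=1$. For $x\ge-\mathbf 1/d$, define

$$H_0(x)=\varphi(s)+\chi(s)\,g(\pi x/s).$$

On this domain the second term has compact support, and its $C^{1,1}$ norm is at most $M_0$ times a constant depending on $d$ and $\|\pi\|$. So for small $M_0$, on $x\ge0$,

$$0\le H_0\le1,\qquad\partial_iH_0\ge0,\qquad\partial_i\partial_jH_0+\lambda\mathbf 1_{i=j}\,\partial_iH_0\le0\quad\text{a.e.}\tag{6}$$

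We also take $M_0$ small enough that, for $\|u\|\le\|\pi\|$, we have $|g(u)|\le1$ and the profile $\varphi_u=\varphi+g(u)\chi$ is nondecreasing.

In regime D, put $H_1(x)=H_0(-\log(\mathbf 1-x))$. Its first term is the polynomial $b(1-\prod_i(1-x_i)^2)$. For $x\ge-\mathbf 1/d$, its second term vanishes as soon as some $x_i\ge1-e^{-2}$, and we extend that term by zero. On $[0,1)^d$,

$$\partial_iH_1=\frac{\partial_iH_0}{1-x_i}\ge0,\qquad\partial_i\partial_jH_1=\frac{\partial_i\partial_jH_0+\mathbf 1_{i=j}\,\partial_iH_0}{(1-x_i)(1-x_j)}\le0\quad\text{a.e.}$$

The objective is

$$f(a,x,y)=Y(1-\lambda a)+(1-Y)H_\lambda(x).$$

It is $C^{1,1}$ on $[-1/d,1+1/d]^n$. Since $\|\nabla Y\|\le1$, its constants $L,L_1$ depend only on $d$ when $M_0$ is small.

Its only nonzero second derivatives are $-\lambda/m$, $-\partial_iH_\lambda/m$ and $(1-Y)\partial_i\partial_jH_\lambda$. All are nonpositive almost everywhere on the cube, so $f$ is DR-submodular. Also $0\le f\le1$ on the cube, $f(0)=0$ and $f(0,0,\mathbf 1)=1$. Thus $\mathrm{OPT}=1$. For $\lambda=0$, (6) shows that $f$ is nondecreasing.

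### A.2 The Auxiliary Objective

Let $p'=(a,x,y)$ be feasible, and let $u'$ be as in the lemma. Then $\|u'\|\le\|\pi\|$. Let $Y_z$ be the mean of the $y$-part of $o(zp')$. Scaling $x$ does not change $\pi x/s$, so

$$f(o(zp'))=Y_ze^{-\lambda za}+(1-Y_z)\,\varphi_{u'}(zs).\tag{7}$$

On $\mathcal E$, this equals $\varphi_{u'}(z)$. Part (a) follows from $\chi(1)=0$ and the normalization of $\chi$.

For part (b), note that

$$1-a\le\delta,\qquad Y\le\delta/\sqrt m,\qquad0\le zY-Y_z\le z\delta^2/m.$$

The right side of (7) is nondecreasing in $s$ for fixed $u'$, so we may replace $s$ by its upper bound $1-Y$. The $C^2$ norm of $\varphi_{u'}$ on $[0,1]$ is bounded by an absolute constant. Taylor expansion therefore gives, with an absolute implied constant,

$$f(o(zp'))\le\varphi_{u'}(z)+zY\big[e^{-\lambda z}-\varphi_{u'}(z)-\varphi_{u'}'(z)\big]+O(z\delta^2/\sqrt m).$$

Integrate against $Ae^{z-1}dz/z$. Since $\int_0^1e^{z-1-\lambda z}dz=\alpha$, identity (4) gives

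$$F(p')\le\bar F+g(u')+2A\epsilon Y+O(\delta^2/\sqrt m).$$

This proves (5). ∎

## B PROOF OF THE RIDGE LEMMA

### B.1 The Curve

**Lemma B.1.** *If $0<3600\tau\le\sigma$, there is a smooth curve $\Gamma:[0,\ell]\to\mathbb R^6$ with diameter at most $\sigma$, speed in $[1/2,2]$ and $\ell\ge\sigma^2/(2\cdot10^5\tau)$, such that for all $t,t'$,*

$$\|\Gamma(t')-\Gamma(t)-(t'-t)\Gamma'(t)\|\le\frac{\|\Gamma(t')-\Gamma(t)\|^2}{4\tau}.\tag{8}$$

*Proof.* Identify $\mathbb R^6$ with $\mathbb C^3$, with standard basis $\mathbf e_0,\mathbf e_1,\mathbf e_2$. For an integer $J\ge0$, let

$$\Gamma_0(t)=\sum_{j=0}^J4^j\exp(\mathrm it/16^j)\,\mathbf e_{j\bmod3},\qquad0\le t\le16^J.$$

Its speed lies in $[2/3,4/3]$, its acceleration is at most 2, and its diameter is at most $3\cdot4^J$. With $\Delta=|t'-t|$, the left side of (8) for $\Gamma_0$ is therefore at most $3\min\{\Delta,\Delta^2\}$.

Let $j\ge0$ be minimal with $\Delta\le16^j$, and put $X=\Delta/4^j$. Consider the increment of coordinate $j\bmod3$.

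- Term $j$ contributes modulus $2\cdot4^j\sin(\Delta/(2\cdot16^j))\ge0.95X$.
- Terms $j+3,j+6,\dots$ contribute at most $X/63$ in total.
- Terms $j-3,j-6,\dots$ contribute at most $2\cdot4^j/63$. If any is present, then $\Delta>16^{j-1}$, so this is at most $32X/63$.

Hence $\|\Gamma_0(t')-\Gamma_0(t)\|\ge0.4X$. We have $X=\Delta$ if $j=0$, and $X>\sqrt\Delta/4$ otherwise. Thus $\|\Gamma_0(t')-\Gamma_0(t)\|^2\ge\min\{\Delta,\Delta^2\}/100$, and $\Gamma_0$ satisfies (8) with 300 in place of $1/(4\tau)$.

Put $S=1200\tau$ and $\Gamma(t)=S\,\Gamma_0(t/S)$. Then (8) holds. Choose the largest $J$ with $3S4^J\le\sigma$. This gives $\ell=S16^J\ge\sigma^2/(144S)\ge\sigma^2/(2\cdot10^5\tau)$. ∎

### B.2 The Function

We use the $C^{1,1}$ extension theorem (Whitney, 1934; Glaeser, 1958). Suppose that a function $g$ and a vector field $W$ on a closed subset of $\mathbb R^6$ satisfy, for all $u,u'$ in that set,

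$$|g(u')-g(u)-\langle W(u),u'-u\rangle|\le M\|u'-u\|^2,\qquad\|W(u')-W(u)\|\le M\|u'-u\|.$$

Then $g$ extends to $\mathbb R^6$, with $\nabla g=W$ on the set and $\mathrm{Lip}(\nabla g)\le CM$ for an absolute constant $C$.

*Proof of Lemma 4.2.* Let $Q_u(t)=Gt-\frac\mu2\|u-\Gamma(t)\|^2$. Call $(u,t)$ *matched* if $\|u-\Gamma(t)\|\le\tau$ and $(t'-t)Q_u'(t)\le0$ for all $t'\in[0,\ell]$. For a matched pair, write $\Delta\Gamma=\Gamma(t')-\Gamma(t)$. By (8),

$$\begin{aligned}Q_u(t')-Q_u(t)&=(t'-t)Q_u'(t)+\mu\langle u-\Gamma(t),\Delta\Gamma-(t'-t)\Gamma'(t)\rangle-\tfrac\mu2\|\Delta\Gamma\|^2\\&\le-\tfrac\mu4\|\Delta\Gamma\|^2.\end{aligned}$$

The curve is injective by (8), so $t$ is the unique maximizer of $Q_u$. Let $\mathcal T$ be the compact set of points $u$ that have a match, and let $t(u)$ be that match.

Take $u\in\mathcal T$, any $u'\in\mathbb R^6$, and any maximizer $t'$ of $Q_{u'}$. With $t=t(u)$,

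$$0\le Q_{u'}(t')-Q_{u'}(t)\le-\tfrac\mu4\|\Delta\Gamma\|^2+\mu\langle u'-u,\Delta\Gamma\rangle\le\mu\|u'-u\|^2.\tag{9}$$

In particular,

$$\|\Delta\Gamma\|\le4\|u'-u\|.\tag{10}$$

On $\mathcal T$, define $g(u)=Q_u(t(u))$ and $W(u)=\mu(\Gamma(t(u))-u)$. By (10), $W$ is $5\mu$-Lipschitz. For $u,u'\in\mathcal T$,

$$g(u')-g(u)-\langle W(u),u'-u\rangle=Q_{u'}(t')-Q_{u'}(t)-\tfrac\mu2\|u'-u\|^2.$$

By (9), this has absolute value at most $\frac\mu2\|u'-u\|^2$. The extension theorem now provides $g$ on $\mathbb R^6$.

The identity in (b) is the definition of $g$. If $t(u)<\ell$, then $Q_u'(t(u))\le0$. This says $\langle W(u),\Gamma'(t(u))\rangle\ge G$, so $N(u)\ge G/2$.

For (a), the point $u_0=\Gamma(0)-G\,\Gamma'(0)/(\mu\|\Gamma'(0)\|^2)$ is matched with $0$ and has $N(u_0)\le2G$. Translate so that $u_0=0$. Then $\mathcal T\subseteq B(0,\sigma+2\tau)\subseteq B(0,2\sigma)$.

For (c), we have $\|u-\Gamma(t)\|\le\tau/2$. By (10), $\|u'-\Gamma(t')\|\le\tau/2+5\|u'-u\|\le\tau$, so $(u',t')$ is matched. Finally, (8) and (10) give

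$$\tfrac12|t'-t|\le\|\Delta\Gamma\|+\frac{\|\Delta\Gamma\|^2}{4\tau}\le2\|\Delta\Gamma\|\le8\|u'-u\|.\qquad∎$$

## C PROOFS OF THE LOWER BOUNDS

### C.1 One Iteration on the Ridge

Fix $d\ge7$, $m\ge(4C_0/\rho)^2$, a chart, and a number $\omega\in(0,1]$. Put $\bar\delta=1/(2d)$. Constants in this subsection may depend on the parameters, $d$, $\|\pi\|$ and $\|\iota\|$. They do not depend on $m$, $\epsilon$ or $\omega$.

Choose a constant $\mu>0$ such that $M=C_1\mu$ satisfies

$$M\le\min\Big\{M_0,\ \frac\rho{10},\ \frac{(\sqrt\beta-1)\rho}{2},\ \frac{\rho\bar\delta^2}{8(1+\|\pi\|)^2}\Big\}.$$

Set

$$\sigma=\omega\min\Big\{\frac1{32\sqrt d},\frac1{4d\|\iota\|}\Big\},\quad G=\frac{8C_0\epsilon}{m\omega},\quad\tau=\frac{64G}{\mu\omega},\quad K=\Big\lfloor\frac{\sigma^2}{4\cdot10^5\tau^2}\Big\rfloor.$$

For a sufficiently small constant $c_0$, assume

$$\epsilon\le c_0,\qquad\epsilon/m\le c_0\,\omega^3.\tag{11}$$

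Then $\epsilon\le\min\{\bar\delta,1/100\}$, $3600\tau\le\sigma$, $\beta\tau\le\min\{\delta_0,\bar\delta\}$, and

$$K=\Theta(\omega^6m^2\epsilon^{-2}).\tag{12}$$

Take $g$ from Lemma 4.2. It has $|g(0)|,\|\nabla g(0)\|\le M$, so Lemma 4.1 supplies $f$. Also $|g(u)|\le\rho\bar\delta^2/8$ for $\|u\|\le\|\pi\|$.

For $k\le K$, call the iterate *trapped* if it equals $p(u_k)$ with

$$u_k\in\mathcal T,\qquad N_k:=N(u_k)\le\mu\tau/2,\qquad t(u_k)\le1.6\,\tau k.$$

A trapped iterate has output value $\alpha-2\epsilon$, so it misses the guarantee. Since $2\tau K\le\ell$, it also has $N_k\ge G/2$.

Define $q_k=\rho\delta_k/N_k$. The starting point is trapped, with $q_0\ge1$. At a trapped iterate, $q_k<1$ implies $\delta_k<\bar\delta$.

At a trapped iterate, every $x_i$ lies in $[1/(2d),3/(2d)]$. If $\delta_k<\bar\delta$, the active constraints are therefore exactly $a\le1$, $y\ge0$ and $s+Y\le1$. Their normals are independent, so the state is nondegenerate. The lineality space is $\{(0,x,0):s=0\}$, and each of the $m+2$ releasing generators changes at most one $y_j$.

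Call a unit direction $v=(v_a,v_x,v_y)$

- *working* if $v=(0,\iota\zeta,0)$ with $\|\zeta\|=1$;
- *idle* if $\|\pi v_x\|\le\omega/16$ and $v_y$ has at most one nonzero entry.

**Lemma C.1 (One step).** *Let $k<K$. Suppose that iterate $k$ is trapped, that $q_k\ge\omega$, and that iteration $k$ is accurate. If $\delta_k<\bar\delta$, suppose also that every polled direction is working or idle. Then iterate $k+1$ is trapped, and:*

*(a) On success, $\delta_k\le\tau/10$, $\delta_{k+1}=\beta\delta_k$ and $q_{k+1}\ge\sqrt\beta\,q_k$.*

*(b) On failure, $q_{k+1}=\theta q_k$.*

*(c) The iteration succeeds if, for some $\kappa>0$, we have $q_k<\kappa\rho/(2\rho')$ and the poll contains a working direction with $\langle\nabla g(u_k),\zeta\rangle\ge\kappa N_k$.*

*Proof.* Write $\delta=\delta_k$ and $u=u_k$. Recall that $C_0/\sqrt m\le\rho/4$.

*Large radii fail.* Let $\delta\ge\bar\delta$. Every trial point has $Y\le\delta/\sqrt m$, and $\epsilon\le\delta$. By (5), its gain is at most $\frac\rho4(\bar\delta^2+\epsilon\delta+\delta^2)<\rho\delta^2$. By (3), it fails.

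*Idle directions fail.* Let $\delta<\bar\delta$, and let $v$ be idle. The trial point has $1\ge s\ge1-\sqrt d\,\delta\ge1/2$ and $Y\le\delta/m$. Therefore

$$\|u'-u\|=\frac{\|\delta\pi v_x+(1-s)u\|}{s}\le2\delta\Big(\frac\omega{16}+2\sigma\sqrt d\Big)\le\frac{\omega\delta}4.$$

Since $q_k\ge\omega$, we have $\rho\delta\ge\omega N_k\ge\omega G/2=4C_0\epsilon/m$. By (5), the gain is at most

$$\frac{\omega N_k\delta}4+\frac{M\delta^2}{32}+\frac{C_0\epsilon\delta}m+\frac{C_0\delta^2}{\sqrt m}\le\Big(\frac34+\frac1{32}\Big)\rho\delta^2.$$

So $v$ fails.

*Working directions preserve the trap.* An accepted direction must be working, so $u_{k+1}=u+\delta\zeta$ and

$$\rho\delta^2\le g(u_{k+1})-g(u)\le N_k\delta+M\delta^2/2.$$

Hence $\delta\le2N_k/\rho\le\mu\tau/\rho\le\tau/10$, and

$$N_{k+1}\le N_k+M\delta\le\min\{2,\sqrt\beta\}\,N_k.\tag{13}$$

Lemma 4.2(c) gives $u_{k+1}\in\mathcal T$ and $t(u_{k+1})-t(u)\le16\delta\le1.6\tau$. Lemma 4.2(b) then gives

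$$\rho\delta^2\le16G\delta-\frac{N_{k+1}^2-N_k^2}{2\mu}.$$

If $\rho\delta\ge16G$, this shows $N_{k+1}\le N_k$. Otherwise, (13) shows

$$N_{k+1}\le2N_k\le2\rho\delta/\omega<32G/\omega=\mu\tau/2.$$

In both cases the new iterate is trapped. Since $\beta\delta\le\delta_0$, the cap on the radius does not bind, and (13) proves (a).

On failure the iterate does not move, so it stays trapped and (b) holds. Finally, the direction in (c) gains at least $\kappa N_k\delta-M\delta^2/2\ge\rho'\delta^2$. By (3), it cannot fail. ∎

**Corollary C.2 (Full polling).** *Let $q_*=\rho/(2\sqrt6\,\rho')$ and $\omega=\theta q_*$. Suppose that the generators for the active set above consist of $\pm(0,\iota e_i,0)$ for $i=1,\dots,6$, together with idle directions. Under full polling, as long as all iterations are accurate, every iterate $k\le K$ is trapped and has $q_k\ge\omega$.*

*Proof.* Use induction on $k$. If $q_k\ge q_*$, then $q_{k+1}\ge\theta q_*=\omega$. If $\omega\le q_k<q_*$, then $\delta_k<\bar\delta$. Lemma C.1(c) applies with $\kappa=1/\sqrt6$, so the iteration succeeds and $q_{k+1}\ge q_k$. ∎

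### C.2 Proof of Theorem 3.1

Take $\omega$ as in Corollary C.2, $m=\lceil(4C_0/\rho)^2\rceil$, and $d=1+\lceil6144(m+2)/\omega^2\rceil$. These depend only on the parameters. Given the generators for the active set of Section C.1, we construct a chart to which the corollary applies.

Regard the lineality generators $z_1,\dots,z_{d-1}$ as vectors in $\mathbb R^d$. Each $x\in\mathbb R^d$ is uniquely a multiple of $\mathbf 1$ plus $\sum_j\xi_j(x)z_j$. Let $\Pi$ be the orthogonal projector of $\mathbb R^{d-1}$ onto the span of the vectors $\xi(v_x)$, where $v$ ranges over the releasing generators. Its trace is at most $m+2$. After renumbering the $z_j$,

$$\vartheta:=\sum_{i\le6}\Pi_{ii}\le\frac{6(m+2)}{d-1}\le\frac{\omega^2}{1024}.$$

The leading $6\times6$ block $\Pi_6$ is positive semidefinite, with norm at most $\vartheta\le1/2$. Define

$$\pi x=(I-\Pi_6)^{-1}\big[(I-\Pi)\xi(x)\big]_{1:6},\qquad\iota e_i=z_i\quad(i\le6).$$

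Then $\pi\mathbf 1=0$, $\pi\iota=I$, and $\pi v_x=0$ for every releasing generator. For $j>6$, the inequality $\Pi_{ij}^2\le\Pi_{ii}$ gives $\|\pi z_j\|\le2\sqrt\vartheta\le\omega/16$. So all generators other than $\pm z_1,\dots,\pm z_6$ are idle.

Condition (11) holds for small $\epsilon$. Corollary C.2 and (12) give $T^{\rm app}_\epsilon>K=\Omega(\epsilon^{-2})$. ∎

### C.3 Proof of Theorem 4.3

Let $d=7$. Let $\iota$ map the standard basis to an orthonormal basis of $\{s=0\}$, which in (a) and (b) is the basis used by SDS. Put $\pi=\iota^\top$. Every unit vector of the lineality space is then working. Every releasing generator orthogonal to that space has $\pi v_x=0$, so it is idle.

**Exact value oracle.** Corollary C.2 and (12) give $T^{\rm app}_\epsilon>K=\Theta(m^2\epsilon^{-2})$. Here $\tau=\Theta(\epsilon/m)$.

For all $k\le K$ we have $\delta_k\ge\omega G/(2\rho)=\Omega(\tau)$. The first success therefore occurs within $O(\log(1/\tau))$ iterations. After it, Lemma C.1(a) gives $\delta_k\le\beta\tau/10$, so $\delta_k=\Theta(\tau)$. Each success multiplies the radius by $\beta$, so runs of consecutive successes have bounded length. Consequently, $\Omega(K)$ iterations fail at radius $\Theta(\epsilon/m)$.

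Each of these iterations tests all $m+14$ generators, with $\Omega(m/\epsilon)$ nodes per generator. The total is $\Omega(m^4\epsilon^{-3})$ calls. This proves (a).

**Stochastic value oracle.** Use the same instance with a noise-free oracle. Each increment estimate is an unbiased average of independent terms bounded in absolute value by $b_k$. Here $b_k=(1-e^{-1})L\delta_k$ in regime M, and $b_k=L\delta_k$ in regime D. For a poll of size $n_k$, the prescribed number of terms is at least $n_kb_k^2/(\varepsilon_f^2\delta_k^4)$ (Anonymous, 2026, equations 43 and 51). By Hoeffding's inequality, the iteration is inaccurate with conditional probability at most $2n_ke^{-n_k/2}$.

As long as all iterations are accurate, only the first $O(1)$ of them have $\delta_k\ge\bar\delta$. These are all accurate with probability at least $p_f^{O(1)}$. The remaining iterations before $K$ have $n_k=m+14$. If $r\ge C\log(1/\epsilon)$, a union bound shows that they are all accurate with conditional probability at least $1/2$.

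So the argument for (a) applies with probability $\Omega(1)$. Each of the $\Omega(K)$ failed polls now costs $\Omega(m^2\delta_k^{-2})=\Omega(m^4\epsilon^{-2})$ calls. This proves (b).

**Randomized polling.** Let $r_s$ be the number of sampled lineality directions, so that $2^{-r_s}<1-p_d$. For a small constant $\kappa\in(0,1)$, one of them satisfies $\langle\nabla g(u_k),\zeta\rangle\ge\kappa N_k$ with conditional probability at least $p_d$. Set

$$q_*=\frac{\kappa\rho}{2\rho'},\qquad T=\big\lfloor c'(m/\epsilon)^{2\nu/(\nu+6)}\big\rfloor,\qquad\omega=\theta q_*(2T+2)^{-1/\nu}.$$

For $T\ge1$, we have $\omega^6m^2\epsilon^{-2}=\Omega\big((c')^{-(\nu+6)/\nu}\,T\big)$, with an implied constant independent of $c'$. Choose $c'$ small, and then $\epsilon$ small. Then (11) holds and $1\le T\le K$.

Let $k_*$ be the first $k\le T$ with $q_k<\omega$, or $\infty$ if there is none. By Lemma C.1, all iterates up to $\min\{k_*,T\}$ are trapped. Put $V_k=(\theta q_*/q_k)^\nu$, so that $V_0\le1$. For $k<\min\{k_*,T\}$ there are two cases.

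- If $q_k\ge q_*$, then $V_{k+1}\le1$.
- If $q_k<q_*$, the iteration succeeds with conditional probability at least $p_d$. The conditional mean of $V_{k+1}$ is then at most $(p_d\beta^{-\nu/2}+(1-p_d)\theta^{-\nu})V_k\le V_k$.

Thus $\mathbb E[V_{\min\{k_*,T\}}]\le T+1$. On the event $k_*\le T$, this variable exceeds $2T+2$. Markov's inequality gives $\mathbb P(k_*\le T)\le1/2$. Outside this event, $T^{\rm app}_\epsilon>T$. This proves (c). ∎

## D PROOFS OF THE UPPER BOUNDS

### D.1 Gradient Ascent

For comparison, we recall the standard argument (Hassani et al., 2017; Zhang et al., 2022). Let $F$ be $L_f$-Lipschitz and $L_g$-smooth, and let $x_{k+1}$ be the projection of $x_k+\nabla F(x_k)/L_g$ onto $\mathcal P$. Adding the projection inequality and the smoothness inequality gives

$$\langle\nabla F(x_k),x^*-x_k\rangle\le\tfrac{L_g}2\big(\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2\big)+F(x_{k+1})-F(x_k).$$

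Sum over $k<T$ and apply (2). Some iterate then has output value at least $\alpha\mathrm{OPT}-(L_gD^2/2+L_fD)/T$.

### D.2 The Lifted Objective

**Lemma D.1 (Growing slope).** *Let $v^*=(x^*,1)$ and $\eta>0$. If $V\le\alpha\mathrm{OPT}-\eta$, then $\langle\nabla\Psi_V,v^*\rangle\ge\Psi_V+\eta/5$ on $\mathcal K$.*

*Proof.* For $w\in[0,1]^n$, we use three standard inequalities. All appear in the proof of Theorem A.3 of Anonymous (2026), and the first requires monotonicity:

$$\begin{aligned}\langle\nabla f(w),x^*\rangle&\ge\mathrm{OPT}-f(w),\\ \langle\nabla f(w),x^*-w\rangle&\ge(1-\|w\|_\infty)\mathrm{OPT}-2f(w),\\ \langle\nabla f(\mathbf 1-e^{-w}),e^{-w}\odot x^*\rangle&\ge e^{-\|w\|_\infty}\mathrm{OPT}-f(\mathbf 1-e^{-w}).\end{aligned}$$

On $\mathcal K$ we have $\|w\|_\infty\le z$. In regime G, the derivative of $\Phi$ along $v^*$ is $(x^*-\Phi)/(1+z)$, and $1-\|\Phi\|_\infty\ge(1-h)/(1+z)$.

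Use the first inequality in M, the second at the point $\Phi$ in G, and the third in D. In each case, the derivative of $a(z)f(\Phi)$ along $v^*$ is at least $b'(z)\,\alpha\mathrm{OPT}$. Hence

$$\langle\nabla\Psi_V,v^*\rangle\ge\Psi_V+e^{z-1}b'(z)(\alpha\mathrm{OPT}-V).$$

Finally, $e^{z-1}b'(z)\ge1/(e(e-1))>1/5$. ∎

**Lemma D.2 (Length of a test).** *If $\eta>0$ and $0\le V\le\alpha\mathrm{OPT}-\eta$, then $\mathrm{Test}(V,\eta)$ stops within $C\Lambda^2/\eta$ iterations, where $C$ depends only on the parameters.*

*Proof.* Put $\psi_k=\Psi_V(w_k,z_k)+\eta/5$. Since $\Psi_V(0,0)\ge0$, this nondecreasing sequence lies in $[\eta/5,2L_\Psi]$. We first show that every failed iteration has

$$\psi_k\le\Lambda\delta_k.\tag{14}$$

Suppose that $z\le1$ is active. The point $(w_k+(1-z_k)x_0,1)\in\mathcal K$ is then within distance $R\delta_k$ of the iterate. There, $\Psi_V$ equals the value of the candidate minus $V$. This is less than $-\eta$, because the test has not stopped. Thus $\psi_k\le L_\Psi R\delta_k$, which implies (14).

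Suppose instead that $z\le1$ is inactive. All other constraints of $\mathcal K$ are homogeneous and are satisfied by $v^*$, so $v^*\in T_k$. Lemma D.1 gives $\psi_k\le R\|P_{T_k}\nabla\Psi_V\|$. There are two cases.

- In a nondegenerate state, failure and smoothness give $\kappa\|P_{T_k}\nabla\Psi_V\|\le(\rho+L_\Psi/2)\delta_k$.
- In a degenerate state, the gradient estimate has error at most $L_\Psi\delta_k/2$. If its projection $q$ is nonzero, the direction $q/\|q\|$ gains at least $\delta_k\|q\|-L_\Psi\delta_k^2$. Failure therefore gives $\|q\|\le(\rho+L_\Psi)\delta_k$, and so $\|P_{T_k}\nabla\Psi_V\|\le(\rho+2L_\Psi)\delta_k$.

This proves (14).

Say that iteration $k$ has *level* $i\ge0$ if $2^i\eta/5\le\psi_k<2^{i+1}\eta/5$. Put $d_i=\min\{\delta_0,\theta2^i\eta/(5\Lambda)\}$. By (14), a failure at level at least $i$ leaves a radius of at least $d_i$. A success never decreases the radius. In particular, $\delta_k\ge d_0$ throughout.

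At level $i$, the iterations with $\delta_k<d_i$ therefore form an initial run of successes. Since $d_i\le2^id_0$, this run has length at most $1+i\log_\beta2$. Every other success at this level raises $\psi_k$ by at least $\rho d_i^2$, so there are at most $1+2^i\eta/(5\rho d_i^2)$ of them. Summing over the levels with $2^i\eta\le10L_\Psi$, the number of successes is

$$n_s=O\big(\log^2(10L_\Psi/\eta)+L_\Psi+\Lambda^2/\eta\big)=O(\Lambda^2/\eta).$$

The last step uses $\eta\le L_\Psi\le\Lambda$ and $\rho\le\Lambda$. The number $n_f$ of failures satisfies $\delta_0\beta^{n_s}\theta^{n_f}\ge d_0$, so it obeys the same bound. ∎

*Proof of Theorem 5.1.* Maintain numbers $V_-\le V_+$ such that a feasible point of value at least $V_-$ is known and $\alpha\mathrm{OPT}\le V_+$. Start with $V_-=f(x_0)$ and $V_+=f(x_0)+LD$.

While $V_+-V_->\epsilon$, put $V=(V_-+V_+)/2$ and $\eta=(V_+-V_-)/4$. Run $\mathrm{Test}(V,\eta)$ for at most $\lfloor B/\eta\rfloor$ iterations.

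- If it stops, keep its candidate and replace $V_-$ by $V-\eta$.
- If it does not, Lemma D.2 shows that $\alpha\mathrm{OPT}<V+\eta$. Replace $V_+$ by $V+\eta$.

Both updates preserve the invariant and multiply the length of the interval by $3/4$. At termination, $V_-\ge\alpha\mathrm{OPT}-\epsilon$. The last test has $\eta>\epsilon/4$, so the total number of iterations is at most

$$\frac{4B}{\epsilon}\sum_{j\ge0}(3/4)^j=\frac{16B}{\epsilon}.$$

Each iteration evaluates $f$ at $O(r)$ points. ∎
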